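# Bounded Big-M Values for Nonconvex AC Power Flow Interdiction on Lossy Networks with Priced Undervoltage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Provably valid big-M values for power grid interdiction are known for linear models of power flow. We derive them for the nonconvex alternating current (AC) equations. The network may have any topology, line charging, shunts, transformers and negative reactances. We assume that every branch has positive resistance, that injections can be curtailed continuously to zero, and that generators can both supply and absorb reactive power.

The main result is a global error bound. A point that meets the injection, thermal and upper voltage limits, but violates Kirchhoff's current law by $\epsilon$, can be repaired to an exact solution that meets the same limits and sheds at most $M\epsilon$ more load. The constant $M$ is explicit and is the same for all attacks. It is polynomial in the network size, the magnitudes of the data and the largest product of transformer ratios along a path.

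When undervoltage is priced in the objective, this gives an exact penalty formulation of AC interdiction. For bounded treewidth and degree, it also gives a single-level mixed-integer linear program of pseudo-polynomial size with any prescribed additive accuracy. With a hard lower voltage limit, the penalty formulation is exact up to a small shift of that limit, and a shift is unavoidable. Finally, we obtain exact single-level formulations for the second-order cone and semidefinite relaxations of lossy networks with common voltage limits and no shunts or transformers.

**Keywords:** interdiction, bilevel optimization, AC power flow, big-M, error bounds

## 1 Introduction

In power grid interdiction, an attacker removes a limited number of components, and the operator responds by shedding as little load as possible. Exact methods merge the two levels, either by dualizing the operator's problem or by moving the attack into the operator's objective as a penalty. Both routes need big-M values, and a value that is too small gives a wrong answer without warning.

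Mastin, Hofgard and Watson [1] prove valid values for the direct current (DC) model and for a decoupled linear model. For a second-order cone (SOC) relaxation of the AC equations they obtain partial bounds, and they leave the lossy case open. All of these models stand in for the AC equations themselves. There the operator's problem is nonconvex, and it is not evident that any finite value works. Solutions can merge and disappear under an arbitrarily small perturbation, as they do at voltage collapse.

We show that curtailment removes this obstacle. Suppose that branches have positive resistance, injections can be curtailed continuously to zero, and generators have reactive capability of both signs. Then every approximate AC solution can be repaired to an exact one, with additional load shed at most proportional to the residual (Theorem 1). No assumption is made about loading, phase angles, connectivity or the power flow Jacobian.

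The proof freezes each load as an admittance, so that the network becomes linear and passive. A complementarity problem keeps real generation nonnegative, and a uniform reduction of all voltages restores the upper limits. The lower voltage limit is the one constraint that the repair may disturb.

If undervoltage is priced, we obtain an exact big-M value for AC interdiction (Theorem 2). On networks of bounded treewidth and degree, we also obtain an arbitrarily accurate single-level mixed-integer linear program (Theorem 3). If the lower limit is hard, the penalty formulation is exact up to a shift $\eta$ of that limit, with $M$ of order $1/\eta$, and this order is necessary. Our constants are large on realistic data, and we make no claim about solve times.

Section 2 reviews earlier work, and Section 3 states the model. Section 4 proves the error bound. Section 5 derives the formulations and their limits. Section 6 treats Lagrange multipliers and conic relaxations, and Section 7 concludes.

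## 2 Literature Review

Choosing a valid big-M value is hard for general linear bilevel programs [2]. For DC interdiction, Bienstock and Verma [3] and Mastin et al. [1] derive bounds from the structure of weighted Laplacians. The SOC analysis in [1] leaves three matters unresolved: the duality gap, a bound on the cone multipliers $\delta^0$, and lossy branches. Theorem 4 resolves them for strictly lossy networks with common voltage limits and two-sided reactive generation. The model in [1] has one-sided reactive generation.

Work on AC interdiction has relied largely on convex relaxations [4, 5] and on cutting planes. Salmeron et al. [6] use cuts for the DC model which assume that removing a branch costs no more than the power it carried. Sundar et al. [7] extend these cuts to the SOC relaxation. They prove validity for the network flow model, but only conditional validity for the DC and SOC models. Our operator's problem is a variant of the maximal load delivery problem of Coffrin et al. [8], who observe that lower voltage limits can make a damaged network infeasible.

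Bienstock and Muñoz [9] approximate AC optimal power flow on graphs of bounded treewidth by linear programs. Their solutions may violate constraints slightly, so their values can lie below the true optimum. Theorem 3 uses a similar discretization and removes the violation for our model. Hauswirth et al. [10] prove that Lagrange multipliers exist for generic data, and feasibility restoration is studied numerically in [11, 12]. We know of no earlier global error bound or exact penalty constant for the AC model with an explicit polynomial value.

Several ingredients are classical. Replacing loads by admittances is standard in power engineering, and scaling all voltages is used in [13]. Monotonicity arguments for networks go back to Minty [14], and our grounding step follows [1]. The passage from error bounds to exact penalties is a standard principle [15], and the penalty form of interdiction appears in [16].

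## 3 AC Model

The network has buses $B$, with $n=|B|$, and branches $L$. Every bus meets at least one branch. A branch $l$ with origin $o$ and destination $d\neq o$ has series admittance $y_l$, complex transformer ratio $\tau_l\neq0$, and charging admittances $y_{l,o},y_{l,d}$. At voltages $V\in\mathbb C^B$, the currents entering it are

$$
J_{l,o}(V)=\frac{y_l}{\bar\tau_l}\Big(\frac{V_o}{\tau_l}-V_d\Big)+y_{l,o}V_o,\qquad
J_{l,d}(V)=y_l\Big(V_d-\frac{V_o}{\tau_l}\Big)+y_{l,d}V_d. \tag{1}
$$

An attack is a vector $s\in\mathcal X\subseteq\{0,1\}^L$, with $s_l=1$ if branch $l$ survives. The set $\mathcal X$ is described by linear constraints on binary attack variables. Attacking a bus removes its branches, and attacking a generator on its own terminal bus removes its connecting branch. An *island* is a connected component of the surviving network.

With bus shunts $y_b$, define

$$
(Y_sV)_b=y_bV_b+\sum_{l\ni b}s_lJ_{l,b}(V),\qquad
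S^s_b(V)=V_b\overline{(Y_sV)_b},\qquad
S_{l,b}(V)=V_b\overline{J_{l,b}(V)}.
$$

Let $\mathcal S_b\subset\mathbb C$ be the set of admissible net injections at bus $b$, and let $F_l>0$ be the rating of branch $l$. We normalize the upper voltage limits to one; bus-dependent limits can be absorbed into the ratios and admittances. The operator solves the following problem.

**(AC-Primal)**

$$
\begin{aligned}
v(s)=\min\quad&\sum_{b\in B}\Big[c_b\big(\operatorname{Re}S_b^s(V)\big)+\varphi(|V_b|)\Big] &&&&\text{(2a)}\\
\text{s.t.}\quad&S_b^s(V)\in\mathcal S_b,&&\forall b\in B,&&\text{(2b)}\\
&s_l|S_{l,b}(V)|\le F_l,&&\forall l\in L,\ b\in l,&&\text{(2c)}\\
&|V_b|\le1,&&\forall b\in B.&&\text{(2d)}
\end{aligned}
$$

Let $\mathcal F(s)$ be the set defined by (2b)–(2d). The interdiction problem is $\mathrm{OPT}=\max_{s\in\mathcal X}v(s)$. The next two assumptions are in force throughout.

**Assumption 1** Every branch has $g_l:=\operatorname{Re}y_l>0$. All shunt and charging admittances have nonnegative real part.

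**Assumption 2** For every bus, $\mathcal S_b=\mathcal C_b\cap\mathcal D_b$, where

- $\mathcal D_b$ is compact and convex, with $0$ in its interior;
- $\mathcal C_b$ is a closed convex cone that either lies in $\{\operatorname{Re}S\le0\}$ or contains $\{\operatorname{Re}S\ge0\}$.

The function $c_b:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz.

The cone is $\{0\}$ at a bus with no devices, a ray for a load shed at constant power factor, and a quadrant for a load whose real and reactive parts are shed independently. It is a half-plane for a generator with range $[0,P]\times[Q^-,Q^+]$, where $P>0$ and $Q^-<0<Q^+$. It is the whole plane if such a generator shares its bus with a real load. With real demand $R_b$ and capacity $P_b$, the shortfall of real power is $c_b(p)=\max(0,p+R_b-P_b)$. We write $c(S)=\sum_bc_b(\operatorname{Re}S_b)$.

The function $\varphi\ge0$ models the lower voltage limit $\underline V$. It satisfies $\varphi(0)=0$, so a bus may be de-energized, as in [8]. We consider two cases.

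- **Priced undervoltage.** Here $\varphi$ is $w$-Lipschitz. An example is $w$ times the distance to $\{0\}\cup[\underline V,1]$.
- **Hard limit.** Here $\varphi$ is zero on $\{0\}\cup[\underline V,1]$ and infinite elsewhere. We then write $v_{\underline V}(s)$ for $v(s)$.

In both cases $V=0$ is feasible and the minimum is attained. Table 1 lists the constants in our bounds. None depends on the attack.

**Table 1** Constants

| Symbol | Definition |
|---|---|
| $\Upsilon$ | maximum over $b$ of $\lvert y_b\rvert$ plus the moduli of all coefficients of the linear forms $J_{l,b}$, $l\ni b$ |
| $\tau_*$ | maximum of $\prod\lvert\tau_l\rvert^{\pm1}$ over simple paths, including the empty one; the exponent is $-1$ when $l$ is traversed from its origin and $+1$ otherwise |
| $Z$ | $\tau_*^2\sum_{l}1/g_l$ |
| $\kappa$ | $\Upsilon Z$ |
| $\rho$ | a positive number, at most $\Upsilon$ and every $F_l$, such that every $\mathcal D_b$ contains the disk of radius $\rho$ about $0$ |
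| $\Pi$ | $\sum_b\max_{S\in\mathcal S_b}\lvert\operatorname{Re}S\rvert$ |
| $M_0$ | $\kappa\,(9n+4\Pi/\rho)$ |

Since $\Upsilon\ge g_l$ and $Z\ge1/g_l$, we have $\kappa\ge1$. Also $|c(S)-c(0)|\le\Pi$ for all admissible $S$. The proofs remain valid if $\Upsilon$, $Z$ and $\Pi$ are replaced by upper bounds, so these constants and $\rho$ may be taken rational.

## 4 A Global Error Bound

We begin with a lower bound on the power dissipated in a grounded island.

**Lemma 1** Let $K$ be an island and $u\in\mathbb C^K$. Then $\operatorname{Re}(u^*Y_su)\ge0$. If $u$ vanishes at some bus of $K$, then
$$\|u\|_\infty^2\le Z\operatorname{Re}(u^*Y_su).$$

*Proof* Put $\Delta_l=u_o/\tau_l-u_d$. By (1) and Assumption 1,
$$\operatorname{Re}(u^*Y_su)\ge\sum_l g_l|\Delta_l|^2,$$
where the sum is over the surviving branches of $K$.

Follow a simple surviving path from the bus where $u$ vanishes to a bus $b$. At each step, either $u_d=u_o/\tau_l-\Delta_l$ or $u_o=\tau_l(u_d+\Delta_l)$. Thus $u_b$ is a sum of terms $\pm\Delta_l$, each multiplied by a product of ratios along a final segment of the path. Hence $|u_b|\le\tau_*\sum_l|\Delta_l|$, and the Cauchy–Schwarz inequality completes the proof. □

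**Definition 1** A pair $V,I\in\mathbb C^B$ is an *$\epsilon$-solution* for the attack $s$ if $\|I-Y_sV\|_1\le\epsilon$ and, for all $b$ and all $l\ni b$,
$$|V_b|\le1,\qquad S_b:=V_b\bar I_b\in\mathcal S_b,\qquad s_l|S_{l,b}(V)|\le F_l+\epsilon.$$

Fix an $\epsilon$-solution and let $m=I-Y_sV$. Call an island *strong* if it has a bus with $\operatorname{Re}S_b>4\kappa\epsilon$, and *weak* otherwise. A weak island serves almost no load.

**Lemma 2** Every weak island $K$ satisfies
$$\sum_{b\in K}|\operatorname{Re}S_b|\le8\kappa\epsilon|K|+\sum_{b\in K}|m_b|.$$

*Proof* By Lemma 1 and $|V_b|\le1$, we have $\sum_{b\in K}\operatorname{Re}S_b\ge-\sum_{b\in K}|m_b|$. Apply the identity $|p|=2\max(p,0)-p$ to each $\operatorname{Re}S_b$ and sum. □

On a strong island, we first meet the cone constraints exactly. These include the equations at zero-injection buses and the fixed power factors.

**Lemma 3** For every strong island $K$ there is $V'\in\mathbb C^K$ such that, for all $b\in K$:

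(i) $|V'_b-V_b|\le Z\epsilon$, and $V'_b=0$ if $V_b=0$;

(ii) $|S_b^s(V')-S_b|\le4\kappa\epsilon$, and $|S_{l,b}(V')|\le F_l+4\kappa\epsilon$ for every surviving $l\ni b$;

(iii) $S_b^s(V')\in\mathcal C_b$.

*Proof* Choose a root $r\in K$ with $\operatorname{Re}S_r>4\kappa\epsilon$, and partition $K$ into three classes.

- The root and the buses with $V_b=0$ are *fixed*.
- The other buses with $\operatorname{Re}S_b>0$ are *active*.
- The remaining buses are *passive*.

Let $D$ be the diagonal matrix with $D_b=-I_b/V_b$ at passive buses and $D_b=0$ elsewhere. At a passive bus, $D_bV_b=-I_b$ and

$$X\,\overline{(-D_bX)}=S_b\,|X|^2/|V_b|^2\qquad\text{for all }X\in\mathbb C. \tag{3}$$

Since $\operatorname{Re}S_b\le0$ there, $\operatorname{Re}(u^*Du)\ge0$ for every $u$.

Let $\mathcal U$ be the closed convex cone of all $u\in\mathbb C^K$ such that $u_b=0$ at fixed buses and $u_b=\alpha_bV_b$, with real $\alpha_b\ge0$, at active buses. The entries at passive buses are free. By Lemma 1, the real bilinear form $\operatorname{Re}(u'^*(Y_s+D)u)$ is coercive on the subspace $\{u_r=0\}$, which contains $\mathcal U$.

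A variational inequality with a coercive bilinear form on a nonempty closed convex set has a unique solution [17, Theorem II.2.1]. So there is $u\in\mathcal U$ with

$$\operatorname{Re}\big[(u'-u)^*(Y_s+D)(V+u)\big]\ge0\qquad\forall u'\in\mathcal U. \tag{4}$$

Set $V'=V+u$.

For (i), take $u'=0$ in (4) and substitute $Y_sV=I-m$. This gives
$$\operatorname{Re}\big(u^*(Y_s+D)u\big)\le\operatorname{Re}(u^*m)-\operatorname{Re}\big(u^*(I+DV)\big).$$
Fixed and passive buses contribute zero to $\operatorname{Re}(u^*(I+DV))$, and an active bus contributes $\alpha_b\operatorname{Re}S_b\ge0$. Lemma 1 now gives $\|u\|_\infty^2\le Z\epsilon\|u\|_\infty$. Since buses with $V_b=0$ are fixed, (i) follows.

For (ii), note that $4\kappa\epsilon<|S_r|\le\Upsilon+\epsilon\le\Upsilon+\kappa\epsilon$. Hence $Z\epsilon<1/3$ and $\|V'\|_\infty\le2$. We have
$$S_b^s(V')-S_b=u_b\overline{(Y_sV')_b}+V_b\overline{(Y_su-m)_b},$$
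whose modulus is at most $2\kappa\epsilon+\kappa\epsilon+\epsilon\le4\kappa\epsilon$. In the same way $|S_{l,b}(V')-S_{l,b}(V)|\le3\kappa\epsilon$, which gives the branch bound.

For (iii), consider each type of bus.

- If $V_b=0$, then $S_b^s(V')=0\in\mathcal C_b$.
- If $b$ is passive, then $u_b$ is free, so (4) gives $(Y_sV')_b=-D_bV'_b$. By (3), $S_b^s(V')$ is a nonnegative multiple of $S_b\in\mathcal C_b$.
- If $b$ is active, obtain $u'$ from $u$ by adding $V_b$ to entry $b$. Then (4) gives $\operatorname{Re}(\bar V_b(Y_sV')_b)\ge0$. As $V'_b=(1+\alpha_b)V_b$, we get $\operatorname{Re}S_b^s(V')\ge0$.
- At the root, $\operatorname{Re}S_r^s(V')>0$ by (ii).

In the last two cases $\mathcal C_b$ contains a point with positive real part. By Assumption 2 it contains the closed right half-plane. □

The remaining constraints are restored by scaling, which preserves every cone.

**Theorem 1** For every attack $s$ and every $\epsilon$-solution $(V,I)$ there is $\hat V\in\mathcal F(s)$ with the following properties.

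(i) On weak islands $\hat V=0$. On strong islands $|\hat V_b-V_b|\le3\kappa\epsilon/\rho$, and $\hat V_b=0$ whenever $V_b=0$.

(ii) The real injections satisfy
$$\sum_{b\in B}\big|\operatorname{Re}S_b^s(\hat V)-\operatorname{Re}S_b\big|\le M_0\,\epsilon.$$

If the data, $V$, $I$ and $\epsilon$ are rational, then a rational $\hat V$ can be computed in polynomial time.

*Proof* Constraints (2b)–(2d) separate over islands, and $\hat V=0$ satisfies them on a weak island. On a strong island take $V'$ from Lemma 3 and set
$$t=2\kappa\epsilon/\rho,\qquad \hat V=V'/(1+t).$$
This divides every power by $(1+t)^2$.

Since $4\kappa\epsilon=2t\rho$, Lemma 3(ii) and the convexity of $\mathcal D_b$ give
$$S_b^s(V')\in(1+2t)\mathcal D_b,\qquad s_l|S_{l,b}(V')|\le(1+2t)F_l.$$
Together with Lemma 3(iii), this shows that $\hat V$ satisfies (2b) and (2c). As $\rho\le\Upsilon$, we have $Z\epsilon\le t/2$. Hence $|V'_b|\le1+t/2$, which gives (2d), and $|\hat V_b-V_b|\le t+t/2$, which gives (i).

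On a strong island, the inequality $1-(1+t)^{-2}\le2t$ yields
$$\big|\operatorname{Re}S_b^s(\hat V)-\operatorname{Re}S_b\big|\le4\kappa\epsilon+2t\,|\operatorname{Re}S_b|.$$
Adding Lemma 2 for the weak islands bounds the sum in (ii) by $8n\kappa\epsilon+\epsilon+2t\Pi\le M_0\epsilon$.

After the free variables are eliminated, (4) is a linear complementarity problem in the $\alpha_b$ with a rational, positive definite (not necessarily symmetric) matrix. Its solution is rational and can be found in polynomial time [18]. □

## 5 Single-Level Formulations

### 5.1 Exact Penalty Formulation

We give each bus its own variables $x_b=(V_b,(i_{l,b})_{l\ni b})$, where $i_{l,b}$ stands for the current entering branch $l$. Let $\Omega_b$ be the compact set defined by

$$
|V_b|\le1,\qquad|i_{l,b}|\le\Upsilon,\qquad|V_b\,\overline{i_{l,b}}|\le F_l, \tag{5a}
$$
$$
S_b:=V_b\,\overline{\Big(y_bV_b+\sum_{l\ni b}i_{l,b}\Big)}\in\mathcal S_b. \tag{5b}
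$$

The set $\Omega=\prod_b\Omega_b$ does not depend on the attack. Let $f(x)=c(S)+\sum_b\varphi(|V_b|)$, and measure the violation of the branch equations by

$$
e(x,s)=\sum_{l\in L}\sum_{b\in l}\Big[s_l\,|i_{l,b}-J_{l,b}(V)|+(1-s_l)\,|i_{l,b}|\Big].
$$

This function is affine in $s$. Define
$$v^M(s)=\min_{x\in\Omega}\ \big[f(x)+M\,e(x,s)\big].$$

**Theorem 2**

(a) With priced undervoltage, $v^M(s)=v(s)$ for every attack $s$ whenever
$$M\ge M^*:=\kappa\Big(9n+\frac{4\Pi+3nw}{\rho}\Big).$$

(b) With a hard limit, let $0<\eta<\underline V\le1$ and $M\ge\kappa\big(9n+4\Pi/(\rho\eta)\big)$. Then every attack $s$ satisfies
$$v_{\underline V-\eta}(s)\le v^M_{\underline V}(s)\le v_{\underline V}(s).$$

*Proof* A point $V\in\mathcal F(s)$, with $i_{l,b}=s_lJ_{l,b}(V)$, gives $x\in\Omega$ with the same cost and $e(x,s)=0$. This proves the upper bounds on $v^M$.

Conversely, let $x\in\Omega$, $\epsilon=e(x,s)$ and $I_b=y_bV_b+\sum_{l\ni b}i_{l,b}$. By (5a), (5b) and the triangle inequality, $(V,I)$ is an $\epsilon$-solution. Let $\hat V$ be given by Theorem 1. Passing from $x$ to $\hat V$ raises $c$ by at most $M_0\epsilon$.

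In case (a), the voltage price does not rise on weak islands. It rises by at most $3w\kappa\epsilon/\rho$ at each other bus. Hence $v(s)\le f(x)+M^*\epsilon$.

In case (b), let $x$ be optimal. Comparison with $x=0$ gives $M\epsilon\le c(0)-c(S)\le\Pi$, so $3\kappa\epsilon/\rho\le\eta$. Every $|\hat V_b|$ is therefore zero or at least $\underline V-\eta$. As $M\ge M_0$, we obtain $v_{\underline V-\eta}(s)\le c(S)+M\epsilon=v^M_{\underline V}(s)$. □

With priced undervoltage, AC interdiction is therefore exactly the following semi-infinite mixed-integer linear program.

**(AC-Penalty)**
$$\max\big\{z:\ s\in\mathcal X,\ \ z\le f(x)+M^*e(x,s)\ \ \forall x\in\Omega\big\}.$$

In particular, let $V\in\mathcal F(\hat s)$ be any operating point, optimal or not, with cost $f$. Then every attack satisfies
$$v(s)\le f+M^*\sum_{l\in L}|s_l-\hat s_l|\,\big(|J_{l,o}(V)|+|J_{l,d}(V)|\big).$$
This is a valid AC counterpart of the cuts in [6, 7].

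### 5.2 A Compact Formulation

Theorem 2 also controls points that violate the AC equations. We can therefore discretize without losing track of the true optimum. Let
$$N=n+\Upsilon+Z+\Pi+w+1/\rho.$$

**Theorem 3** Suppose that undervoltage is priced, the sets $\mathcal S_b$ are polytopes, the functions $c_b$ and $\varphi$ are piecewise linear, and all data are rational. Fix bounds on the treewidth and the maximum degree of the network. For rational $\gamma\in(0,1)$, the following can be done in time polynomial in the input length, $N$ and $1/\gamma$.

(a) One can construct a mixed-integer linear program whose only integer variables describe the attack. Its maximum lies in $[\mathrm{OPT},\mathrm{OPT}+\gamma]$, and each optimal attack has $v(s)\ge\mathrm{OPT}-\gamma$.

(b) For any given attack $s$, one can compute a rational point of $\mathcal F(s)$ with cost at most $v(s)+\gamma$.

*Proof* We first build a finite rational set $\Omega'_b\subseteq\Omega_b$ that approximates $\Omega_b$. Implied constants depend only on the degree bound.

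Let $\delta\in(0,1/2)$ be rational, and let $h$ be a sufficiently small rational constant times $\delta^2\min(1,\rho)/(1+\Upsilon)^2$. Place a grid of mesh $h$ on the voltage and on the currents, within the ranges in (5a). For fixed $V_b$, constraint (5b) is polyhedral in the currents. For each grid value of $V_b$ and each grid cell of currents, use linear programming to find a rational point of the cell satisfying (5b), if there is one. Put this point in $\Omega'_b$ if it also satisfies (5a).

We claim that every $x_b\in\Omega_b$ is within $O((1+\Upsilon)\delta)$ of $\Omega'_b$. Multiply $x_b$ by $1-\delta$. This preserves (5b) and creates slack at least $\delta\min(1,\rho)$ in (5a). There are two cases.

- If the voltage now has modulus at most $\delta$, set it to zero. Constraint (5b) and the slack are preserved.
- Otherwise round the voltage to the grid, and adjust one current so that $S_b$ is unchanged. The adjustment is $O(\Upsilon h/\delta)$.

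In both cases the cell containing the resulting currents yields a point. By the slack and the choice of $h$, that point satisfies (5a). This proves the claim.

On $\Omega$, the function $f+M^*e(\cdot,s)$ has a Lipschitz constant polynomial in $N$. So for some $\delta$ with $1/\delta$ polynomial in $N/\gamma$, restricting $x$ to $\prod_b\Omega'_b$ raises its minimum by at most $\gamma/2$. Round each bus cost and each modulus in $e$ up to a rational number, with total effect at most $\gamma/2$. By Theorem 2(a), the resulting minimum $\tilde v(s)$ satisfies

$$v(s)\le\tilde v(s)\le v(s)+\gamma\qquad\text{for every }s. \tag{6}$$

Each term of the objective involves one bus or the two ends of one branch. Compute a rooted tree decomposition of bounded width [19], with bags $B_a$. Assign every term to one bag containing its buses. Let $\Phi_a(x,s)$ be the sum of the terms assigned to bag $a$; it is affine in $s$. Let $T_a$ be the intersection of $B_a$ with its parent bag, taken to be empty at the root. Introduce a real variable $z_a(\xi)$ for each $\xi\in\prod_{b\in T_a}\Omega'_b$.

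**(AC-MILP)**
$$
\begin{aligned}
\max\quad&z_{\mathrm{root}}\\
\text{s.t.}\quad&z_a(x|_{T_a})\le\Phi_a(x,s)+\sum_{a'\text{ child of }a}z_{a'}(x|_{T_{a'}}),&&\forall a,\ \forall x\in\prod_{b\in B_a}\Omega'_b,\\
&s\in\mathcal X.
\end{aligned}
$$

Fix $s$. By induction from the leaves, $z_a(\xi)$ is at most the least total of the terms in the subtree of $a$, over all choices that agree with $\xi$. These minima are themselves feasible values. So the best objective value for $s$ is $\tilde v(s)$, and (6) proves (a).

For (b), the same recursion finds a rational minimizer $x$. Apply the algorithm of Theorem 1 with $\epsilon$ equal to the rounded value of $e(x,s)$. As in the proof of Theorem 2, the result has cost at most $\tilde v(s)$. □

### 5.3 Necessity of the Restrictions

The next three results concern the shift of the hard limit, reactive capability and treewidth. In each, the only attack is $s=\mathbf 1$. Unless specified, shunts are zero and ratios are one. The cost $c$ is the load shed.

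**Proposition 1** There are three-bus networks, with the constants of Table 1 and $1/\rho$ uniformly bounded, on which the inequality $v_{\underline V-\eta}\le v^M_{\underline V}$ requires $M\ge1/(64\eta)$. In particular, no single $M$ gives $v^M_{\underline V}=v_{\underline V}$ on this family.

*Proof* Let $\underline V=3/4$ and $0<\eta\le1/32$. Take
$$\mathcal S_1=[0,1]\times[-1,1],\qquad\mathcal S_2=\{0\},\qquad\mathcal S_3=[-1/16,0].$$
Join bus 1 to buses 2 and 3 by branches with admittance $1$ and rating $1/2$. Give bus 2 the real shunt $y_2$ for which $1/(1+y_2)=3/4-2\eta$.

Impose the limit $3/4-\eta$, and suppose $V_1\ne0$. The equation at bus 2 forces $V_2=V_1/(1+y_2)$ or $V_2=0$. The first violates the voltage limit. The second gives a flow of modulus $|V_1|^2>1/2$. So $V_1=0$, no load is served, and $v_{\underline V-\eta}=1/16$.

Now take $V=(1,\,3/4,\,(2+\sqrt3)/4)$, which serves the full load. Use the true currents, except that the current entering the branch at bus 2 is $-y_2V_2$. This point lies in $\Omega$ and has $e=2\eta(1+y_2)\le4\eta$. Hence $v^M_{\underline V}\le4M\eta$. □

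**Proposition 2** If Assumption 2 is weakened to admit generators with no reactive capability, there may be no finite $M$ with $v^M=v$, even when $\varphi=0$.

*Proof* Take the real segments $\mathcal S_1=[0,1]$ and $\mathcal S_2=[-1,0]$. Join the buses by a branch with impedance $1+j$ and rating $1$, where $j^2=-1$. A nonzero current consumes reactive power, so $v=1$.

For small $t>0$, let $V_1=1$ and $V_2=1-(1+j)t$. The true injections are $t$ and $-t(1-t)+jt^2$. Changing the current at bus 2 by at most $2t^2$ removes the imaginary part. Thus $v^M\le1-t(1-t)+2Mt^2$, which is below $1$ for small $t$. □

**Proposition 3** Unless $\mathrm{NP}=\mathrm{coNP}$, Theorem 3(a) fails without the treewidth bound, even for planar networks of maximum degree four with $\varphi=0$ and ratios $\pm1$.

*Proof* Deciding whether a planar graph $H$ of maximum degree four is 3-colorable is NP-complete [20]. Let $H$ have $p\ge3$ vertices, none isolated. Make each vertex $a$ a generator with range $[0,8]\times[-8,8]$. For each edge $aa'$, add a bus $b$ with $\mathcal S_b=[-3/8,0]$. Add branches from $a$ and $a'$ to $b$, with admittance $1$, rating $2$, and ratios $1$ and $-1$ respectively. Then $N$ is polynomial in $p$.

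With $E=V_a-V_{a'}$, the real power delivered at $b$ is
$$\operatorname{Re}(V_b\bar E)-2|V_b|^2\le|E|^2/8.$$

If $H$ is 3-colorable, assign cube roots of unity to the colors and set $V_b=E/4$. Every load bus then has injection $-3/8$. Every branch flow has modulus at most $2$, and has positive real part at its generator end. So $v=0$.

Conversely, suppose $v\le1/(3p)$. At an optimum, every edge has $|E|^2\ge3-8/(3p)>2$. The angle $\theta\in[0,\pi]$ between $V_a$ and $V_{a'}$ is then obtuse, and $\cos\theta\le-1/2+4/(3p)$. This implies $\theta\ge2\pi/3-5/(3p)$.

Modulo $2\pi/3$, the $p$ voltage arguments leave a gap of length at least $2\pi/(3p)$. They are therefore covered by three arcs of length $2\pi/3-2\pi/(3p)$. No arc contains both ends of an edge, so $H$ is 3-colorable.

Take $\gamma=1/(6p)$. The program of Theorem 3(a) would have a solution of value at least $1/(3p)$ exactly when $H$ is not 3-colorable. Mixed-integer linear feasibility is in NP, so this would give $\mathrm{NP}=\mathrm{coNP}$. □

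## 6 Additional Applications

### 6.1 Multipliers at Local Optima

The error bound also controls the dual variables of the nonconvex problem. Write (2b) as $S_b=S_b^s(V)$ and $S_b\in\mathcal S_b$, and let $\lambda_b\in\mathbb C$ be the multiplier of the equation.

**Corollary 1** Let $V^\circ$ be a local minimizer of $c(S^s(V))$ over $\mathcal F(s)$. Suppose that every $V^\circ_b$ is nonzero and that every island has a bus with positive real injection. Then the Karush–Kuhn–Tucker conditions hold at $V^\circ$ with $|\lambda_b|\le M_0/|V_b^\circ|$ for all $b$.

*Proof* Let $S^\circ=S^s(V^\circ)$. Consider $(V,S)$ near $(V^\circ,S^\circ)$, with $S$ admissible and $V$ satisfying (2c) and (2d). Setting $I_b=\overline{S_b/V_b}$ gives an $\epsilon$-solution with
$$\epsilon=\sum_b|S_b^s(V)-S_b|/|V_b|.$$

In a small enough neighborhood all islands are strong, and the point $\hat V$ of Theorem 1 is close to $V^\circ$. Local optimality gives $c(S^\circ)\le c(S)+M_0\epsilon$. Thus $(V^\circ,S^\circ)$ locally minimizes $c(S)+M_0\epsilon$, subject to admissibility of $S$ and the squared forms of (2c) and (2d).

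Every active squared constraint has negative derivative in the direction $-V^\circ$. The multiplier rule for locally Lipschitz programs [15, Theorem 6.1.1] therefore holds with objective multiplier one. At zero residual, each generalized gradient of $M_0\epsilon$ is the gradient of
$$\sum_b\operatorname{Re}\big[\bar\lambda_b(S_b^s(V)-S_b)\big]$$
for some $\lambda$ with $|\lambda_b|\le M_0/|V^\circ_b|$. □

### 6.2 SOC and SDP Models

We now take the network of [1, Section 6.2], which has no shunts, charging or transformers. We impose common hard voltage limits with $0<\underline V<1$, and we do not allow buses to be de-energized.

The products $V_a\bar V_b$ are replaced by Hermitian variables $W_{ab}$ with $\underline V^2\le W_{bb}\le1$. In the SOC relaxation, off-diagonal variables exist for adjacent buses and satisfy $|W_{ab}|^2\le W_{aa}W_{bb}$. In the semidefinite (SDP) relaxation, $W\succeq0$. Let $\mathcal W$ be either set.

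For a branch $l$ joining $b$ to $a$, put $S_{l,b}(W)=\bar y_l(W_{bb}-W_{ba})$, and let $S_b^s(W)=\sum_{l\ni b}s_lS_{l,b}(W)$. Let $v_{\mathcal W}(s)$ be the minimum of $c(S^s(W))$ over $W\in\mathcal W$, subject to (2b) and (2c). Define
$$M_{\mathrm c}=\frac{\kappa}{\underline V}\Big(9n+\frac{10\,\Pi}{\rho\,(1-\underline V^2)}\Big).$$

**Lemma 4** If $W\in\mathcal W$ satisfies (2c) and $S$ is admissible, then
$$v_{\mathcal W}(s)\le c(S)+M_{\mathrm c}\,\mu,\qquad\text{where }\mu=\sum_b|S_b-S^s_b(W)|.$$

*Proof* We represent $W$ by vector voltages $V_b\in\mathbb C^q$ and unitary matrices $U_{ab}=U_{ba}^*$, so that $W_{bb}=\|V_b\|^2$ and $W_{ba}=\langle V_b,U_{ba}V_a\rangle$. The inner product is linear in its first argument.

For the SDP, use a Gram factorization and $U_{ba}=\mathrm{Id}$. For the SOC, take $V_b=(\sqrt{W_{bb}},0)\in\mathbb C^2$. Suitable $U_{ba}$ exist because every number of modulus at most one is the first entry of a $2\times2$ unitary matrix. Conversely, with these matrices fixed, any vector voltages satisfy the conic constraints of the respective relaxation.

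With $J_{l,b}(V)=y_l(V_b-U_{ba}V_a)$, we have $S_{l,b}(W)=\langle V_b,J_{l,b}(V)\rangle$. Section 4 carries over with norms for moduli and $\langle V_b,I_b\rangle$ for $V_b\bar I_b$. In Lemma 1, take $\Delta_l=u_o-U_{od}u_d$. The only other change is the definition of $D_b$ at a passive bus in Lemma 3. Let $I_b^\perp=I_b-\bar S_bV_b/\|V_b\|^2$, which is orthogonal to $V_b$, and set

$$-D_bX=\frac{\bar S_bX+\langle V_b,X\rangle I_b^\perp-\langle I_b^\perp,X\rangle V_b}{\|V_b\|^2}.$$

This map is real-linear, which is all that (4) requires, and $D_bV_b=-I_b$. The last two terms of the numerator cancel in $\langle X,-D_bX\rangle$. Hence $\langle X,-D_bX\rangle=S_b\|X\|^2/\|V_b\|^2$, which is (3). So Theorem 1 holds for vector voltages.

Now put
$$I_b=(Y_sV)_b+\overline{(S_b-S_b^s(W))}\,V_b/\|V_b\|^2.$$
Then $\langle V_b,I_b\rangle=S_b$, so $(V,I)$ is an $\epsilon$-solution with $\epsilon=\mu/\underline V$. Apply Theorem 1.

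Define $\hat W$ from $\hat V$ on each strong island, and set all its entries to one on each weak island. Set the entries between different islands to zero. Then $\hat W$ has the same injections and surviving flows as $\hat V$. It satisfies every constraint except possibly the lower limits, and $\hat W_{bb}\ge\underline V^2-6\kappa\epsilon/\rho$.

Take a convex combination of $\hat W$ and the all-ones matrix, giving the latter weight
$$\beta=\min\Big(1,\frac{6\kappa\epsilon}{\rho(1-\underline V^2)}\Big).$$
This restores the lower limits and multiplies all powers by $1-\beta$. The result is feasible, with cost at most $c(S)+M_0\epsilon+\beta\Pi\le c(S)+M_{\mathrm c}\mu$. □

For complex multipliers $\lambda_b$ and $\omega_{l,b}$, the dual function is

$$
\begin{aligned}
G(\lambda,\omega,s)={}&\sum_b\min_{S\in\mathcal S_b}\big[c_b(\operatorname{Re}S)-\operatorname{Re}(\bar\lambda_bS)\big]-\sum_l\sum_{b\in l}F_l|\omega_{l,b}|\\
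&+\min_{W\in\mathcal W}\sum_l\sum_{b\in l}\operatorname{Re}\big[\,\overline{s_l(\lambda_b+\omega_{l,b})}\,S_{l,b}(W)\big].
\end{aligned}
$$

**Theorem 4** In the setting of this subsection, both relaxations satisfy, for every attack $s$,
$$v_{\mathcal W}(s)=\max\big\{G(\lambda,\omega,s):\ |\lambda_b|\le M_{\mathrm c},\ |\omega_{l,b}|\le\Pi/F_l\big\}.$$
If the sets $\mathcal S_b$ are polytopes and the $c_b$ are piecewise linear, interdiction of either relaxation is exactly a single-level mixed-integer conic program with big-M values $M_{\mathrm c}+\Pi/F_l$.

*Proof* Consider the Lagrangian
$$c(S)+\sum_b\operatorname{Re}\big[\bar\lambda_b(S_b^s(W)-S_b)\big]+\sum_l\sum_{b\in l}\Big(\operatorname{Re}\big[\bar\omega_{l,b}\,s_lS_{l,b}(W)\big]-F_l|\omega_{l,b}|\Big).$$
Its supremum over $|\lambda_b|\le M_{\mathrm c}$ and all $\omega$ is $c(S)+M_{\mathrm c}\mu$ if (2c) holds, and is infinite otherwise. By Lemma 4, the minimum of this supremum over admissible $S$ and $W\in\mathcal W$ is $v_{\mathcal W}(s)$.

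These primal variables range over a compact convex set, and the Lagrangian is continuous and convex–concave. The minimax theorem [21] gives $v_{\mathcal W}(s)=\sup G$ over the same multipliers.

Evaluating at $S=0$ and the all-ones matrix shows that $G\le c(0)-\sum F_l|\omega_{l,b}|$. Since $G$ is continuous, the supremum is attained. As $v_{\mathcal W}(s)\ge c(0)-\Pi$, a maximizer satisfies $\sum F_l|\omega_{l,b}|\le\Pi$.

For the last claim, the minima over $\mathcal S_b$ are linear programs. The minimum over $\mathcal W$ is a conic program with a strictly feasible point, namely a suitable multiple of the identity. Each can be replaced by its dual, which attains the same value. The attack then appears only in the products $s_l(\lambda_b+\omega_{l,b})$, whose real and imaginary parts can be linearized with the stated values. □

This also bounds the multiplier $\delta^0$ of [1], once their model has two-sided reactive generation and upper voltage limits equal to one. In their notation, equations (38f)–(38i) bound $\pi$ and $\psi$ on surviving branches, and (38k) then bounds $\delta^P$. The proof of their Lemma 26 gives
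$$2\sum_{(i,j)}(\delta^0_{ij}+\delta^P_{ij})=\sum_i(\kappa_i^+-\kappa_i^-).$$
Each term on the left is nonnegative. The right side is at most the total demand $R'$, because the optimal dual value is nonnegative. Hence $\delta_{ij}^0\le|\delta^P_{ij}|+R'/2$.

## 7 Conclusion

On lossy networks with curtailable injections and two-sided reactive generation, the AC load shedding problem satisfies a global error bound whose constant is explicit and independent of the attack. With priced undervoltage, this yields exact big-M values for the nonconvex interdiction problem. With a hard lower limit, it yields them up to an unavoidable shift of that limit. The same argument gives exact single-level formulations for the SOC and SDP relaxations of networks with common voltage limits and no shunts or transformers.

The analysis does not cover branches with zero resistance, limits on angle differences, or discrete commitment decisions. The main practical question is whether the factor $\kappa$ can be reduced enough for the resulting formulations to be numerically useful on large grids.

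## References

[1] Mastin, A., Hofgard, W., Watson, J.-P.: A formulation for power flow interdiction with bounded big-M values. Preprint

[2] Kleinert, T., Labbé, M., Plein, F., Schmidt, M.: There's no free lunch: On the hardness of choosing a correct big-M in bilevel optimization. Operations Research 68(6), 1716–1721 (2020)

[3] Bienstock, D., Verma, A.: The N−k problem in power grids: New models, formulations, and numerical experiments. SIAM Journal on Optimization 20(5), 2352–2380 (2010)

[4] Wu, X., Conejo, A.J., Amjady, N.: Robust security constrained ACOPF via conic programming: Identifying the worst contingencies. IEEE Transactions on Power Systems 33(6), 5884–5891 (2018)

[5] Dandurand, B.C., Kim, K., Leyffer, S.: A bilevel approach for identifying the worst contingencies for nonconvex alternating current power systems. SIAM Journal on Optimization 31(1), 702–726 (2021)

[6] Salmeron, J., Wood, K., Baldick, R.: Worst-case interdiction analysis of large-scale electric power grids. IEEE Transactions on Power Systems 24(1), 96–104 (2009)

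[7] Sundar, K., Coffrin, C., Nagarajan, H., Bent, R.: Probabilistic N-k failure-identification for power systems. Networks 71(3), 302–321 (2018)

[8] Coffrin, C., Bent, R., Tasseff, B., Sundar, K., Backhaus, S.: Relaxations of AC maximal load delivery for severe contingency analysis. IEEE Transactions on Power Systems 34(2), 1450–1458 (2019)

[9] Bienstock, D., Muñoz, G.: LP formulations for polynomial optimization problems. SIAM Journal on Optimization 28(2), 1121–1150 (2018)

[10] Hauswirth, A., Bolognani, S., Hug, G., Dörfler, F.: Generic existence of unique Lagrange multipliers in AC optimal power flow. IEEE Control Systems Letters 2(4), 791–796 (2018)

[11] Venzke, A., Chatzivasileiadis, S., Molzahn, D.K.: Inexact convex relaxations for AC optimal power flow: Towards AC feasibility. arXiv:1902.04815 (2019)

[12] Johnson, S., Shin, S.: Quantifying the cost of restoring AC feasibility for approximate optimal power flow solutions. arXiv:2611.15706 (2026)

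[13] Molzahn, D.K., Lesieutre, B.C., DeMarco, C.L.: A sufficient condition for power flow insolvability with applications to voltage stability margins. IEEE Transactions on Power Systems 28(3), 2592–2601 (2013)

[14] Minty, G.J.: Monotone networks. Proceedings of the Royal Society A 257, 194–212 (1960)

[15] Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

[16] Cormican, K.J., Morton, D.P., Wood, R.K.: Stochastic network interdiction. Operations Research 46(2), 184–197 (1998)

[17] Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)

[18] Kojima, M., Mizuno, S., Yoshise, A.: A polynomial-time algorithm for a class of linear complementarity problems. Mathematical Programming 44, 1–26 (1989)

[19] Bodlaender, H.L.: A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM Journal on Computing 25(6), 1305–1317 (1996)

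[20] Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theoretical Computer Science 1(3), 237–267 (1976)

[21] Sion, M.: On general minimax theorems. Pacific Journal of Mathematics 8(1), 171–176 (1958)
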